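# ON INSCRIBED BALLS AND THE OVERLAP OF TWO ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Lin and Han finds the distance between two ellipsoids by means of a ball inscribed in each, and it stops when it detects an overlap. We ask what the balls compute if the algorithm goes on. The penetration depth is the value of a nonconvex problem, yet some pair of inscribed balls attains it whenever the medial axes of the ellipsoids are disjoint. We determine exactly the positions in which no pair does. Without its stopping test, the algorithm converges globally and linearly to the signed distance if the depth is less than the smallest radius of its tangent balls, and this bound cannot be enlarged by any constant factor. A modified version, run with the largest balls, converges to the signed distance whenever two inscribed balls attain it. This includes every position of two prolate spheroids in $R^3$. In the remaining positions, two inscribed ellipsoids certify at least half of the depth.

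**Key words.** signed distance, penetration depth, ellipsoid, medial axis, hidden convexity

**AMS subject classifications.** 52A20, 65K05, 90C25, 90C26

## 1. Introduction.

Consider two ellipsoids in $R^n$,
$$E_i:=\{x:(x-e_i)^TA_i(x-e_i)\le 1\},\qquad i=1,2,$$
with symmetric positive definite matrices $A_i$. Put $P_i:=A_i^{-1}$ and $d:=e_2-e_1$. Their *signed distance* is
$$s:=\max_{\|u\|=1}\Big(\min_{y\in E_2}u^Ty-\max_{x\in E_1}u^Tx\Big)=\max_{\|u\|=1}\Big(d^Tu-\sqrt{u^TP_1u}-\sqrt{u^TP_2u}\Big).\tag{1.1}$$
If the interiors are disjoint, $s$ is the Euclidean distance. Otherwise $-s$ is the length of the shortest translation that makes them disjoint. We call $\delta:=\max\{-s,0\}$ the *depth*.

Lin and Han [10] compute the distance by inscribing a tangent ball in each ellipsoid and moving the points of tangency to where the line of centers leaves the ellipsoids. They stop if the segment between the centers is covered by $E_1\cup E_2$. Their formulas still make sense after that moment, although the problem is then nonconvex. We ask how much of the overlap two inscribed balls can detect, and whether the iteration finds it. The answers are as follows.

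1. If the ellipsoids have a common direction of shortest axis, as two prolate spheroids in $R^3$ always do, some pair of inscribed balls has signed distance $s$. Otherwise such a pair exists if and only if $d$ lies outside an explicit open set. For $d$ in that set, the medial axes intersect (Theorem 3.2).
2. With its stopping test deleted, the iteration of [10] converges linearly to $s$ from any pair of its tangent balls, provided that $\delta$ is less than the smallest radius of such a ball. No larger multiple of that radius will do (Theorem 4.2 and Example 4.3).
3. With the largest balls and an explicit damping factor, it converges linearly to $s$ whenever the medial axes are disjoint. With one extra coordinate, it converges to the best value attainable by inscribed balls for every pair of ellipsoids (Theorems 4.4 and 4.5).
4. In the exceptional positions, balls can underestimate the depth by an arbitrarily large factor. Inscribed ellipsoids lose at most a factor of two (Theorem 3.5).

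Iwata, Nakatsukasa, and Takeda [6] solve (1.1) in all positions through a two-parameter eigenvalue problem, at a cost of $O(n^6)$. Our iterations do not give $s$ in the exceptional positions. Elsewhere they reach the global optimum with a few matrix-vector products per step, and the bounds on the number of steps do not involve $n$.

The closest earlier idea known to us is the use of margins in collision detection [12]. There each body is written as a core plus a ball of fixed radius, and the distance between the cores is computed. This is valid until the depth reaches the sum of the two *smallest* radii of curvature. Disjointness of the medial axes is a weaker requirement. Small overlaps in two and three dimensions are studied in [7], and a local method for general convex bodies is given in [4]. For the convex problem, Dai [2] proved linear convergence of ball methods that project a point on an ellipsoid, and Dolgopolik [3] compares [10] with later methods.

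Section 2 states the algorithms. Section 3 determines when balls attain the signed distance, and section 4 proves convergence. Section 5 contains some remarks, and the appendix proves the result on inscribed ellipsoids.

## 2. The algorithm.

Let $B(c;r)$ be the closed ball with center $c$ and radius $r$. Fix numbers $\gamma_i$ with $0<\gamma_i\le\lambda_{\min}(P_i)$, and call $\gamma_i$ *maximal* if equality holds. The *tangent ball* of [10] at a boundary point $x$ of $E_i$ has center $x-\gamma_iA_i(x-e_i)$ and radius $\gamma_i\|A_i(x-e_i)\|$. Its center lies in the convex set
$$M_i:=\{x-\gamma_iA_i(x-e_i):x\in E_i\}.$$
For maximal $\gamma_i$, the set $M_i$ is a flat ellipsoid, the closed medial axis of $E_i$. For a prolate spheroid it is a segment.

With $a_i$ denoting the longest semiaxis of $E_i$, we use the constants
$$\kappa:=\max_i\frac{a_i^2}{\gamma_i},\qquad r_0:=\min_i\frac{\gamma_i}{a_i},\qquad R:=\sqrt{\gamma_1}+\sqrt{\gamma_2}.$$
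Thus $\kappa\ge1$, and $r_0$ is the smallest radius of a tangent ball.

We shall take averages of balls, so we need a convex family that contains the tangent ones. Define the smooth, even, convex function
$$H_i(v):=\sqrt{\gamma_i+v^T(P_i-\gamma_iI)v}=\sqrt{v^TP_iv+\gamma_i(1-\|v\|^2)}.$$
On the unit sphere it agrees with the support function of $E_i-e_i$. Adding a multiple of $1-\|v\|^2$ is a familiar device for the trust region subproblem [5]. Here it is applied under each square root separately. We call a ball $B(c;r)$ with $r>0$ *admissible* for $E_i$ if
$$v^T(c-e_i)+r\le H_i(v)\quad\text{for all }v\in R^n.\tag{2.1}$$

**LEMMA 2.1.**

(1) *An admissible ball lies in $E_i$ and has radius at most $\sqrt{\gamma_i}$. The admissible pairs $(c,r)$ form a convex set.*

(2) *For $\|v\|\le1$, the ball*
$$B\big(e_i+\nabla H_i(v);\ \gamma_i/H_i(v)\big)\tag{2.2}$$
*is admissible and satisfies* (2.1) *with equality at $v$. Its center is in $M_i$ and its radius is at least $r_0$. If $\|v\|=1$, it is the tangent ball at the point with outer normal $v$.*

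(3) *If $\gamma_i$ is maximal, every ball contained in $E_i$ satisfies the inequality in* (2.1) *for $\|v\|\le1$.*

*Proof.* For (1), take $\|v\|=1$ and $v=0$ in (2.1), and note that the inequality is affine in $(c,r)$.

For (2), we have $\nabla H_i(v)=(P_i-\gamma_iI)v/H_i(v)$, and hence $H_i(v)-v^T\nabla H_i(v)=\gamma_i/H_i(v)$. So (2.1) states that $H_i$ lies above its tangent plane at $v$. The point $x=e_i+P_iv/H_i(v)$ belongs to $E_i$, and $x-\gamma_iA_i(x-e_i)$ is the center of (2.2). The bound on the radius follows from $H_i(v)\le a_i$. If $\|v\|=1$, then $x$ is a boundary point with $A_i(x-e_i)=v/H_i(v)$.

For (3), inclusion gives the inequality for unit vectors. Choose $w\ne0$ with $(P_i-\gamma_iI)w=0$. If $\|v\|<1$, the line $v+tw$ meets the unit sphere on both sides of $v$. Along this line $H_i$ is constant and the left side of (2.1) is affine. □

The balls (2.2) with $\|v\|<1$ are those that the moving balls method [1] attaches to interior points.

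For a pair of balls $B(c_1;r_1)\subset E_1$ and $B(c_2;r_2)\subset E_2$, we write
$$\rho:=\|c_2-c_1\|,\qquad \sigma:=\rho-r_1-r_2.$$
The *gap* $\sigma$ is the signed distance of the balls, and $\sigma\ge s$ by (1.1). This remains true if a radius is zero. As in [10], a bar marks a newly computed quantity.

**Algorithm 1.**

*Initiation.* Take one ball of the form (2.2) in each ellipsoid, for example $B(e_i;\sqrt{\gamma_i})$ or any tangent ball.

*General steps.* Given admissible balls with $c_1\ne c_2$, do the following.

1. Put $u=(c_2-c_1)/\rho$. By solving two scalar quadratic equations, find $\tau_1,\tau_2>0$ such that $\bar x=c_1+\tau_1u$ and $\bar y=c_2-\tau_2u$ lie on the boundaries of $E_1$ and $E_2$. Set
$$V=(\tau_1-r_1)+(\tau_2-r_2),\qquad \ell=\rho-\tau_1-\tau_2=\sigma-V.$$
2. Form the tangent balls $B(\bar c_1;\bar r_1)$ at $\bar x$ and $B(\bar c_2;\bar r_2)$ at $\bar y$.
3. Replace $(c_i,r_i)$ by $(1-\alpha)(c_i,r_i)+\alpha(\bar c_i,\bar r_i)$. In the *plain* form $\alpha=1$. In the *damped* form
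$$\alpha=\min\Big\{1,\frac{\rho}{\tau_1+\tau_2}\Big\}.$$

While $\ell>0$, both forms are the method of [10] with fixed $\gamma_i$. That method reports an intersection and stops when $\ell\le0$.

Algorithm 1 needs distinct centers. They can be kept apart by means of an extra coordinate. For $\eta>0$, let $\hat E_1,\hat E_2\subset R^{n+1}$ have the matrices $\operatorname{diag}(A_i,1/\gamma_i)$ and the centers $(e_1,0)$ and $(e_2,\eta)$. We keep the same $\gamma_i$, so $\kappa$ and $R$ are unchanged. The functions $H_i$ of the lifted ellipsoids do not depend on the last coordinate. Their admissible balls are therefore exactly those of $E_1$ and $E_2$, recentered at $(c_1,0)$ and $(c_2,\eta)$. For the lifted pair, the distance of the centers and the gap are
$$\hat\rho=\sqrt{\rho^2+\eta^2},\qquad\hat\sigma=\hat\rho-r_1-r_2.$$

**Algorithm 2.**

*Initiation.* Take the balls $B(e_i;\sqrt{\gamma_i})$ and $\eta=\eta_0:=\|d\|+R$.

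*General steps.* Carry out step 1 of Algorithm 1 for $\hat E_1$ and $\hat E_2$. If $V\le\eta$, halve $\eta$ and keep the pairs $(c_i,r_i)$. Otherwise carry out steps 2 and 3 for $\hat E_1$ and $\hat E_2$ in the damped form.

## 3. Optimality conditions via balls.

Define the concave function $\psi$ and the number $\sigma^*$ by
$$\psi(v):=d^Tv-H_1(v)-H_2(v),\qquad \sigma^*:=\max_{\|v\|\le1}\psi(v).\tag{3.1}$$
Problem (1.1) maximizes the same function over the unit sphere, so $\sigma^*\ge s$. We also have $\sigma^*\ge\psi(0)=-R$.

A point $v^*$ of the unit ball solves (3.1) if and only if
$$\nabla\psi(v^*)=\rho^*v^*,\qquad\rho^*\ge0,\qquad\rho^*(1-\|v^*\|)=0\tag{3.2}$$
for some $\rho^*$. If $\rho^*>0$, concavity gives $\psi(v)\le\sigma^*-\rho^*(1-v^Tv^*)$, and the solution is unique. Hence $\rho^*$ does not depend on the choice of solution.

**LEMMA 3.1.** *The smallest gap of two admissible balls is $\sigma^*$. It is attained by balls of the form* (2.2) *whose centers are at distance $\rho^*$. If both $\gamma_i$ are maximal, $\sigma^*$ is also the smallest gap of any two inscribed balls.*

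*Proof.* Adding (2.1) for $E_1$ at $v$ and for $E_2$ at $-v$ gives
$$\psi(v)\le v^T(c_2-c_1)-r_1-r_2\quad\text{for all }v\in R^n.\tag{3.3}$$
Hence $\sigma\ge\sigma^*$. This conclusion uses only $\|v\|\le1$, so Lemma 2.1(3) extends it to all inscribed balls when the $\gamma_i$ are maximal.

Now take the balls (2.2) for $E_1$ at $v^*$ and for $E_2$ at $-v^*$. They satisfy (3.3) with equality at $v^*$, and $c_2-c_1=\nabla\psi(v^*)$. By (3.2), $v^{*T}(c_2-c_1)=\|c_2-c_1\|=\rho^*$. Their gap is therefore $\sigma^*$. □

To decide when $\sigma^*=s$, we introduce a map and a set that depend on the matrices and the $\gamma_i$ but not on the centers:
$$F(v):=\frac{(P_1-\gamma_1I)v}{H_1(v)}+\frac{(P_2-\gamma_2I)v}{H_2(v)},\qquad X:=\{F(v):\|v\|<1\}.$$

**THEOREM 3.2.**

(1) *If $P_1-\gamma_1I$ and $P_2-\gamma_2I$ have a common nonzero null vector, then $\sigma^*=s$ for every $d$.*

(2) *Otherwise $X$ is an open neighborhood of the origin, and $\sigma^*=s$ if and only if $d\notin X$.*

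(3) *In both cases, $\rho^*>0$ if and only if $d$ is outside the closure of $X$. Then $\sigma^*=s$, and* (1.1) *has a unique solution $u^*$. Moreover,*
$$\rho^*\ge\operatorname{dist}(M_1,M_2)\qquad\text{and}\qquad\rho^*\ge2r_0-\delta.$$

*Proof.* In case (1), $\psi$ is affine along the common null vector. We can therefore move a maximizer to the unit sphere without decreasing $\psi$.

For (2), put $N_i=P_i-\gamma_iI$. The Cauchy–Schwarz inequality gives
$$w^T\nabla^2H_i(v)w=\frac{(w^TN_iw)H_i(v)^2-(w^TN_iv)^2}{H_i(v)^3}\ge\frac{\gamma_i\,w^TN_iw}{H_i(v)^3}.$$
Thus $F=\nabla H_1+\nabla H_2$ has a positive definite Jacobian. It follows that $X$ is open, and it contains $F(0)=0$. It also follows that $\psi$ is strictly concave. So $\sigma^*>s$ exactly when the unique solution of (3.1) is in the open ball. Since $\nabla\psi=d-F$, this means $d\in X$.

For (3), the closure of $X$ is the image of the closed unit ball under $F$. By (3.2), it contains $d$ exactly when $\rho^*=0$. If $\rho^*>0$, the unique solution of (3.1) is a unit vector. Finally, the optimal balls of Lemma 3.1 have centers in $M_1$ and $M_2$ and radii at least $r_0$. This gives the first inequality, and also $\rho^*=\sigma^*+r_1+r_2\ge2r_0-\delta$. □

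For maximal $\gamma_i$, case (1) says that the ellipsoids have a common direction of shortest axis. For two prolate spheroids in $R^3$ the null spaces are planes, so this case always applies.

The next result extends the angle condition of [10, Theorem 3.4], which concerns $\ell>0$. It shows in particular that every fixed point of the plain iteration is a global solution, however deep the overlap.

**COROLLARY 3.3.** *Let $x$ and $y$ be boundary points of $E_1$ and $E_2$ with outer unit normals $u$ and $-u$, and suppose that $y-x=\ell u$. Let $r_1,r_2$ be the radii of their tangent balls. If $\ell\ge-(r_1+r_2)$, then $u$ solves* (1.1) *and $s=\ell$.*

*Proof.* By Lemma 2.1(2), $\nabla\psi(u)=c_2-c_1=(\ell+r_1+r_2)u$. Hence (3.2) holds at $u$, and $s=\psi(u)=u^T(y-x)=\ell$. □

We also need to know that balls with a nearly optimal gap are nearly in the right position.

**LEMMA 3.4.** *Suppose that $\rho^*>0$. If two admissible balls have $c_2-c_1=\rho u$ with $\|u\|=1$, then*
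$$\sigma-s\ge\frac\rho2\|u-u^*\|^2\qquad\text{and}\qquad\sigma-s\ge\frac{(\max\{\rho^*-\rho,0\})^2}{2R}.$$

*Proof.* The first inequality is (3.3) at $v=u^*$. For the second, put $k_i=u^{*T}(P_i-\gamma_iI)u^*$. For $t\ge1$,
$$\frac{d^2}{dt^2}H_i(tu^*)=\frac{\gamma_ik_i}{(\gamma_i+t^2k_i)^{3/2}}\le\sqrt{\gamma_i}.$$
Together with (3.2) and (3.3), this gives, for every $t\ge0$,
$$s+t\rho^*-\tfrac12Rt^2\le\psi\big((1+t)u^*\big)\le\sigma+t\rho.$$
Take $t=\max\{\rho^*-\rho,0\}/R$. □

Inside $X$ the balls can be far from the truth. Take concentric ellipses with $P_1=\operatorname{diag}(a^2,1)$ and $P_2=\operatorname{diag}(1,a^2)$, where $a>1$. No two inscribed discs overlap by more than $2$. On the unit circle, the sum of the two square roots in (1.1) is a concave function of $u_1^2$, so $\delta=a+1$.

This loss comes from the shape of the inscribed bodies. Let $B$ be the unit ball. Suppose that two affine maps satisfy
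$$x(B)\subset E_1,\qquad y(B)\subset E_2,\qquad x(w)-y(w)=\lambda w\quad\text{for all }w\in B.\tag{3.4}$$
Then $\delta\ge\lambda$ by (1.1). The images are two inscribed ellipsoids, possibly flat, and maximizing $\lambda$ subject to (3.4) is a convex problem. Two inscribed balls with gap $-\lambda<0$ give the special case
$$x(w)=c_1+\frac{r_1(\lambda w+c_2-c_1)}{r_1+r_2},\qquad y(w)=c_2-\frac{r_2(\lambda w+c_2-c_1)}{r_1+r_2}.$$

**THEOREM 3.5.** *For any two ellipsoids in $R^n$ with depth $\delta>0$, there are affine maps satisfying* (3.4) *with $\lambda=\delta/2$.*

Affine certificates of containment are used for polytopes in [11] and for ellipsotopes in [8]. Concentric inner ellipsoids of a Minkowski sum are studied in [9]. The point of Theorem 3.5 is that the loss is relative to the depth and is uniform over dimensions, shapes, and positions. Its proof is independent of the algorithms and is given in the appendix.

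## 4. Convergence analysis.

Consider one step of Algorithm 1. Let $\nu_1$ be the outer unit normal of $E_1$ at $\bar x$, and let $\nu_2$ be the inner unit normal of $E_2$ at $\bar y$. Let $\theta_i$ be the angle between $u$ and $\nu_i$, and put
$$\omega_i=1-\cos\theta_i,\qquad V_i=\tau_i-r_i,\qquad W=\bar r_1\omega_1+\bar r_2\omega_2,\qquad\bar R=\bar r_1+\bar r_2.$$
By construction,
$$\bar c_2-\bar c_1=\ell u+\bar r_1\nu_1+\bar r_2\nu_2.\tag{4.1}$$

**LEMMA 4.1.** *For admissible balls with $c_1\ne c_2$, the following hold.*

(1) $V_i\ge\tau_i\omega_i$ *and* $V_i\ge\bar r_i\omega_i$.

(2) $0\le\sigma-s\le(\kappa+1)V$.

(3) *If $\sigma^*=s$ and $\ell<0$, then* $\dfrac{V}{V+R}\ge\dfrac{\sigma-s}{5\kappa R}$.

(4) *A damped step reduces the gap by at least* $\alpha V\ge\min\Big\{V,\dfrac{\rho V}{V+R}\Big\}$.

*Proof.* (1) By symmetry, take $i=1$. Put $h=H_1(\nu_1)=\nu_1^T(\bar x-e_1)$, so that $\gamma_1=\bar r_1h$. For $t>0$,
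$$H_1(t\nu_1)=\sqrt{t^2h^2+(1-t^2)\bar r_1h}\le th+\frac{1-t^2}{2t}\bar r_1.$$
Since $\nu_1^T(c_1-e_1)=h-\tau_1\cos\theta_1$, condition (2.1) at $t\nu_1$ gives
$$r_1\le t\tau_1\cos\theta_1+\frac{1-t^2}{2t}\bar r_1.$$
The choice $t=1$ shows that $\cos\theta_1>0$ and $V_1\ge\tau_1\omega_1$. The choice $t=1/\cos\theta_1$ gives
$$V_1\ge\bar r_1\omega_1\frac{1+\cos\theta_1}{2\cos\theta_1}\ge\bar r_1\omega_1.$$

(2) Let $z\in E_1$. Expand the defining quadratic at $\bar x$ and use $\gamma_1A_1\succeq I/\kappa$ to get
$$2\kappa\bar r_1\nu_1^T(z-\bar x)+\|z-\bar x\|^2\le0.$$
Thus $z\in B(\bar x-\kappa\bar r_1\nu_1;\kappa\bar r_1)$, and so $u^Tz\le u^T\bar x+\kappa\bar r_1\omega_1$. In the same way, $u^Tz\ge u^T\bar y-\kappa\bar r_2\omega_2$ for $z\in E_2$. By (1.1) and part (1),
$$s\ge\ell-\kappa W\ge\sigma-V-\kappa V.$$

(3) Here $\sigma<V\le2(a_1+a_2)\le2\kappa R$ and $s=\sigma^*\ge-R$. Hence $\sigma-s\le3\kappa R$. Part (2) gives $V\ge(\sigma-s)/(2\kappa)$, and therefore
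$$\frac V{V+R}\ge\frac{\sigma-s}{\sigma-s+2\kappa R}\ge\frac{\sigma-s}{5\kappa R}.$$

(4) By (4.1), the difference of the centers after the step is
$$\big(\rho-\alpha(\tau_1+\tau_2)\big)u+\alpha(\bar r_1\nu_1+\bar r_2\nu_2).$$
The damping factor makes the coefficient of $u$ nonnegative, so the norm is at most $\rho-\alpha(\tau_1+\tau_2)+\alpha\bar R$. The new radii add up to $(1-\alpha)(r_1+r_2)+\alpha\bar R$. The new gap is thus at most $\sigma-\alpha V$. The bound on $\alpha V$ follows from $\tau_1+\tau_2=V+r_1+r_2\le V+R$. □

We treat the plain iteration first. The triangle inequality that gives monotonicity in [10] no longer suffices when $\ell<0$. The loss has to be offset by the distances $V_i$ that the rays travel beyond the old balls.

**THEOREM 4.2.** *Suppose that $\delta<r_0$. Then the plain form of Algorithm 1 is well defined, and at every step the new gap $\bar\sigma$ satisfies*
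$$0\le\bar\sigma-s\le\Big(1-\frac{r_0-\delta}{5\kappa R}\Big)(\sigma-s).$$
*The directions $u$ converge to the unique solution $u^*$ of* (1.1). *The points $\bar x$ and $\bar y$ converge to the boundary points with outer normals $u^*$ and $-u^*$.*

*Proof.* By Theorem 3.2(3), $\rho^*>0$ and $\sigma^*=s$. All radii are at least $r_0$, so $\rho=\sigma+r_1+r_2\ge2r_0-\delta>0$ at every step.

If $\ell\ge0$, the plain and damped steps coincide. Then $\sigma-\bar\sigma\ge V\ge(\sigma-s)/(\kappa+1)$ by Lemma 4.1. This implies the stated bound, because $r_0\le R$.

Now let $\ell<0$. Regarding a point $z\in E_1$ as a ball of radius zero, we get $\|z-c_2\|\ge r_2-\delta>0$. The segment $[c_1,\bar x]$ lies in $E_1$, so it stops short of $c_2$, and
$$\rho-\tau_1=\|\bar x-c_2\|\ge r_2-\delta.$$
This and the symmetric inequality give
$$-\ell\le\delta+V_i,\qquad i=1,2.\tag{4.2}$$
Since $\delta+V_i\le r_i+V_i=\tau_i$, Lemma 4.1(1) yields $-\ell\omega_i\le V_i$. Hence
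$$-\ell W\le\bar r_1V_1+\bar r_2V_2\le(\bar R-r_0)V.\tag{4.3}$$

Put $\bar\rho=\|\bar c_2-\bar c_1\|$ and $m=\bar R+\sigma=\bar R+\ell+V$. Then $0<m\le R+V$ and $\sigma-\bar\sigma=m-\bar\rho$. From (4.1),
$$\bar\rho^2\le\ell^2+2\ell(\bar R-W)+\bar R^2=(\bar R+\ell)^2-2\ell W.$$
Adding the two inequalities (4.2) gives $2\ell+V\ge-2\delta$. With (4.3) we obtain
$$\begin{aligned}m^2-\bar\rho^2&\ge(2\bar R+2\ell+V)V+2\ell W\\&\ge2(\bar R-\delta)V-2(\bar R-r_0)V=2(r_0-\delta)V.\end{aligned}$$
In particular $\bar\rho\le m$. By Lemma 4.1(3),
$$\sigma-\bar\sigma\ge\frac{m^2-\bar\rho^2}{2m}\ge(r_0-\delta)\frac V{V+R}\ge\frac{r_0-\delta}{5\kappa R}(\sigma-s).$$

Thus $\sigma\to s$, and $u\to u^*$ by Lemma 3.4. The lower bounds on $\sigma-\bar\sigma$ force $V\to0$. Lemma 4.1(1) then gives $\nu_i\to u^*$, and a boundary point of an ellipsoid depends continuously on its normal. □

*Example* 4.3. The hypothesis cannot be relaxed to $\delta<Cr_0$ for any $C>1$. Take the unit discs centered at $(0,0)$ and $(2-\delta,0)$. Let $\gamma_1=\gamma_2=\gamma<1$, so that $r_0=\gamma$, and suppose that
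$$\frac{2\gamma}{2-\gamma}<\delta<2\gamma.$$
Start from tangent balls that are symmetric about $z=(1-\delta/2,0)$, with $c_1=(1-\gamma)(\cos\phi,\sin\phi)$. The plain iteration preserves this symmetry, and $c_1\ne c_2$ because $\|c_1\|<\|z\|$. The new point $\bar x=(\cos\bar\phi,\sin\bar\phi)$ lies on the ray from $c_1$ through $z$. By similar triangles,
$$\bar\phi=-\frac{(1-\gamma)\delta}{2\gamma-\delta}\,\phi+O(\phi^2).$$
The coefficient has modulus greater than one. If $c_1$ is off the horizontal axis, so is $\bar x$. Such an orbit never reaches the repelling point $\phi=0$, and so cannot converge to it. The gap $2\|z-c_1\|-2\gamma$ equals $s$ only at $\phi=0$, so the gaps do not converge to $s$. For small $\gamma$ we can choose $\delta/r_0$ arbitrarily close to one.

Damping removes this oscillation.

**THEOREM 4.4.** *Suppose that $\mu:=\operatorname{dist}(M_1,M_2)>0$. Then the damped form of Algorithm 1 is well defined, and each step multiplies $\sigma-s$ by at most*
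$$1-\frac{\min\{1,\mu/R\}}{5\kappa}.$$
*The directions $u$ converge to the unique solution of* (1.1).

*Proof.* The sets $M_i$ are convex, so the centers stay in them and $\rho\ge\mu$. By Theorem 3.2(3), $\rho^*>0$ and $\sigma^*=s$. We apply Lemma 4.1. If $\ell\ge0$, the gap decreases by at least $V\ge(\sigma-s)/(\kappa+1)$. If $\ell<0$, then $\alpha=\rho/(\tau_1+\tau_2)$, and the gap decreases by at least
$$\frac{\mu V}{V+R}\ge\frac{\mu(\sigma-s)}{5\kappa R}.$$
The last assertion follows from Lemma 3.4. □

The final theorem makes no assumption on the position of the ellipsoids. For maximal $\gamma_i$, it shows that Algorithm 2 converges to $s$ whenever any pair of inscribed balls has gap $s$.

**THEOREM 4.5.** *Let $0<\epsilon\le\eta_0$ and $L=\log(6\kappa\eta_0/\epsilon)$. For any two ellipsoids, the balls of Algorithm 2 satisfy $0\le\sigma-\sigma^*\le\epsilon$ at all steps after the first*
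$$O\big(\kappa L+\kappa^2R/\epsilon\big).$$
*If $d$ is outside the closure of $X$, they satisfy $0\le\sigma-s\le\epsilon$ at all steps after the first*
$$O\Big(\kappa\Big(1+\frac R{\rho^*}\Big)L+\Big(\frac{\kappa R}{\rho^*}\Big)^2\Big).$$
*The implied constants are absolute.*

*Proof.* Call the steps that share one value of $\eta$ a phase. The signed distance of the lifted ellipsoids is
$$\hat s=\max\{\psi(v)+\eta t:\|v\|^2+t^2=1\}\le\sigma^*+\eta.$$
We claim that throughout each phase
$$0\le\sigma-\sigma^*\le\hat\sigma-\sigma^*\le6\kappa\eta.\tag{4.4}$$
Initially $\hat\sigma-\sigma^*\le\|d\|+\eta_0\le2\eta_0$, because $\sigma^*\ge-R$. Within a phase $\hat\sigma$ does not increase. At its end $V\le\eta$, and Lemma 4.1(2) for the lifted pair gives
$$\hat\sigma-\sigma^*\le(\kappa+2)\eta\le3\kappa\eta.$$
Halving $\eta$ does not increase $\hat\sigma$, so (4.4) follows by induction.

Suppose that $\hat\rho\ge\beta>0$ throughout a phase. Every step but the last has $V>\eta$. By Lemma 4.1(4) and $\hat\rho\ge\eta$, such a step decreases $\hat\sigma$ by at least
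$$\eta\min\Big\{1,\frac{\hat\rho}{\eta+R}\Big\}\ge\frac{\eta\hat\rho}{\hat\rho+R}\ge\frac{\eta}{1+R/\beta}.$$
In view of (4.4), the phase has at most $7\kappa(1+R/\beta)$ steps.

It suffices to count the steps in the phases with $\eta>\epsilon/(6\kappa)$. There are $O(L)$ such phases, and the sum of $1/\eta$ over them is at most $12\kappa/\epsilon$. Taking $\beta=\eta$ proves the first bound.

For the second bound, we have $\rho^*>0$ and $\sigma^*=s$. Put $\eta_1=(\rho^*)^2/(48\kappa R)$. If $\eta\le\eta_1$, then (4.4) and Lemma 3.4 give $\rho\ge\rho^*/2$, so we may take $\beta=\rho^*/2$. In the other phases we take $\beta=\eta$, and the sum of $1/\eta$ over them is at most $2/\eta_1$. Adding the two counts completes the proof. □

## 5. Discussion.

Once the centers $e_i$ are known, a step of either algorithm needs only products with $A_1$ and $A_2$, vector operations, and two scalar quadratic equations. Any upper bound on $\lambda_{\max}(A_i)$ supplies a valid $\gamma_i$. The sets $M_i$ and $X$ must then be formed with that value. In every position, an unlifted step from admissible balls with distinct centers provides the enclosure $\sigma-(\kappa+1)V\le s\le\sigma$. An answer can therefore be verified without knowing beforehand that the overlap is shallow. We have not tried to optimize the dependence on $\kappa$, and we report no numerical experiments.

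The role of the medial axes is not special to ellipsoids. For convex bodies $K_1,K_2$ with support functions $h_i$, let
$$f_i(z)=\max_{\|u\|=1}\big(u^Tz-h_i(u)\big)$$
be the signed distance from $z$ to $K_i$. Take the medial axis to be the set where $f_i$ is not differentiable. At a minimizer $z$ of $f_1+f_2$, there is a vector $v\in\partial f_1(z)$ with $-v\in\partial f_2(z)$. Each subdifferential is the convex hull of the maximizing unit vectors. Unless $z$ is on both medial axes, we have $\|v\|=1$, and then $v$ and $-v$ are themselves maximizers. Hence
$$f_1(z)+f_2(z)=-h_1(v)-h_2(-v)\le s.$$
Choose the ball $B(z;-f_i(z))$ if $z\in K_i$, and the point of $K_i$ nearest to $z$ otherwise. The gap of this pair is at most $f_1(z)+f_2(z)$, so it equals $s$.

Two questions remain open. We do not know the best constant in Theorem 3.5. Nor do we know an iteration as simple as Algorithm 1 that finds the inscribed ellipsoids of that theorem.

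## Appendix. The proof of Theorem 3.5.

Let $\mathcal A$ be the compact convex set of pairs $(x,U)\in R^n\times R^{n\times n}$ with $x+UB\subset B$. Its support function is
$$N(p,Y):=\max\{p^Tx+\operatorname{tr}(U^TY):(x,U)\in\mathcal A\},$$
and $N(p,Y)\ge\|p\|$. We write $\|\cdot\|_*$ for the sum of the singular values.

**LEMMA A.1.** *Let $m>N(p,Y)$ and $T=\big((m^2-\|p\|^2)I+pp^T\big)^{1/2}$. Then*

(1) $\|p+y\|+\|p-y\|\le2m$ *whenever* $\|T^{-1}y\|\le1$;

(2) $\|T^{-1}Y\|_*\le\sqrt2$.

*Proof.* The set $TB$ is the spheroid with foci $\pm p$ and longest semiaxis $m$, which gives (1).

For (2), put $k=(m^2-\|p\|^2)^{1/2}$, so that $k^2T^{-2}=I-pp^T/m^2$. For an orthogonal matrix $Q$ and an angle $\phi$, let
$$x=\frac{\cos\phi}{m}\,p,\qquad U=k\sin\phi\;T^{-1}Q.$$
For each unit vector $u$, the Cauchy–Schwarz inequality gives
$$u^Tx+\|U^Tu\|\le\Big(\frac{(p^Tu)^2}{m^2}+k^2\|T^{-1}u\|^2\Big)^{1/2}=1.$$
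Hence $(x,U)\in\mathcal A$. Maximizing $p^Tx+\operatorname{tr}(U^TY)$ over $Q$ and $\phi$, we obtain
$$m^2\ge\frac{\|p\|^4}{m^2}+k^2\|T^{-1}Y\|_*^2.$$
Therefore $\|T^{-1}Y\|_*^2\le1+\|p\|^2/m^2\le2$. □

We also use the following lemma of Yuan [13].

**LEMMA A.2.** *Let $Q_1,Q_2$ be real symmetric matrices with $\max\{z^TQ_1z,z^TQ_2z\}\ge0$ for all $z$. Then $tQ_1+(1-t)Q_2$ is positive semidefinite for some $t\in[0,1]$.*

*Proof of Theorem* 3.5. Put $S_i=P_i^{1/2}$, so that $E_i=e_i+S_iB$. It suffices to find $(x_i,U_i)\in\mathcal A$ with
$$S_1x_1+S_2x_2=d,\qquad S_1U_1+S_2U_2=\frac\delta2I.$$
Indeed, $x(w)=e_1+S_1(x_1+U_1w)$ and $y(w)=e_2-S_2(x_2+U_2w)$ then satisfy (3.4). By the separation theorem, it is enough to prove that
$$d^Tv+\frac\delta2\operatorname{tr}Z\le m_1+m_2\tag{A.1}$$
for every vector $v$, every matrix $Z$, and all numbers $m_i>N(S_iv,S_iZ)$.

Let $T_i$ be the matrix of Lemma A.1 for $p=S_iv$, $Y=S_iZ$, and $m=m_i$. Put $G_i=T_i^{-1}S_i$ and $g=m_1+m_2-d^Tv$. By (1.1),
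$$\delta\|u\|\le\|S_1u\|+\|S_2u\|-d^Tu\quad\text{for all }u\in R^n.$$
In particular $g>0$. Suppose that $\|G_1z\|\le1$ and $\|G_2z\|\le1$. Average the last inequality over $u=v+z$ and $u=v-z$, and use Lemma A.1(1). This gives
$$\delta\|z\|\le\frac\delta2\big(\|v+z\|+\|v-z\|\big)\le g.$$
By homogeneity, $\delta\|z\|\le g\max\{\|G_1z\|,\|G_2z\|\}$ for all $z$. Lemma A.2, applied to $Q_i=g^2G_i^TG_i-\delta^2I$, provides $t\in[0,1]$ such that
$$\delta^2I\preceq g^2G^TG,\qquad G:=\begin{pmatrix}\sqrt t\,G_1\\ \sqrt{1-t}\,G_2\end{pmatrix}.$$
Each singular value of $\delta Z$ is therefore at most the corresponding singular value of $gGZ$. By Lemma A.1(2),
$$\begin{aligned}\delta\operatorname{tr}Z\le g\|GZ\|_*&\le g\big(\sqrt t\,\|G_1Z\|_*+\sqrt{1-t}\,\|G_2Z\|_*\big)\\&\le\sqrt2\,g\big(\sqrt t+\sqrt{1-t}\big)\le2g.\end{aligned}$$
This is (A.1). □
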